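# The Price of Tuning Generalized Ridge Estimators: Condition Number Plus log p

Claude

*Autonomous unpublished manuscript*

**Abstract:** A generalized ridge estimator has $p$ penalty parameters, attached either to the regression coefficients or to the principal axes of the design. Their best values depend on the unknown coefficients. On the principal axes, the ideal risk can always be attained up to a factor of order $\log p$. We determine the corresponding factor for penalties on the coefficients. Over Gaussian regression designs with condition number at most $\kappa$, the smallest achievable factor for prediction has exact order $\min\{p,\kappa+\log p\}$. It is achieved by data-driven penalties, and compound symmetry is a worst case. We also show that ideal subset selection is within the sharp factor $1+\kappa$ of ideal generalized ridge regression. For each individual design, including those with $p>n$, the gap between these two oracles determines the price of tuning up to logarithms.

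***Keywords*:** generalized ridge estimator, oracle inequality, risk inflation, multicollinearity, high dimensional data

**MSC:** 62J07, 62C20, 62J05

## 1. Introduction

Generalized ridge regression goes back to [1]. Fang and Nie [2] recently considered it for high dimensional generalized linear models. They start from the penalty $\sum_j\lambda_j\beta_j^2$ and then pass, "without loss of generality", to a penalty that is diagonal in the eigenbasis of the information matrix. Their Theorem 2 asserts that a good matrix $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$ exists, and the matrix constructed depends on the unknown $\beta$. This suggests a question. *How closely can the best $\Lambda$ be imitated from data, and does the answer survive the change of basis?*

In the eigenbasis the problem separates into one-dimensional problems, and [3] shows that the price is a factor of order $\log p$. The same price suffices for subset selection under every design [4]. Tuning a single ridge parameter is cheaper: [5] treated ordered smoothers, and [6] showed that choosing among $q$ penalty matrices, each with a free multiplier, adds only $O(1+\log q)$ to the risk. Finite families of linear estimators are treated in [7], and validation with many parameters in [8]. A grid of diagonal matrices has $\log q$ of order at least $p$, however, and $p$ is already the risk of least squares.

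Several papers study the ideal penalties themselves. Asymptotically optimal weightings under a prior were derived in [9], and [10] compared ordinary ridge with principal component regression. The work [11] describes the fits reachable with one penalty per feature and explains why such penalties can overfit a validation sample. We know of no earlier determination of the price of tuning one penalty per coefficient under a correlated design.

This paper makes two contributions. First, we find the worst-case price at every condition number $\kappa$. It has order $\min\{p,\kappa+\log p\}$, so the costs of collinearity and of searching over variables add. Second, we identify the price for every individual design up to logarithmic factors, and up to constants for the Gaussian designs simulated in [2]. The change of basis turns out to matter greatly. When all correlations equal $1/2$, penalties on the coefficients cost a factor of order $\sqrt p$ in prediction and of order $p$ in mean squared error. In the eigenbasis both costs are $O(\log p)$.

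Section 2 gives the general results, and Section 3 treats compound symmetry. All proofs are in the Appendix.

## 2. Methodology and theoretical results

Consider the model
$$Y=\mu+\varepsilon,\qquad \mu=X\beta,\qquad \varepsilon\sim N(0,I_n),$$
where $X\ne0$ is a known matrix with columns $x_1,\dots,x_p$ and $p\ge2$. A known noise variance or fixed working weights can be absorbed into $X$ and $Y$. The risk calculations in [2] use the first two moments of this model; see (10) there. We make no claim for non-Gaussian likelihoods. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

Let $Q$ be an orthogonal matrix of eigenvectors of $X^\top X$. The two estimators of [2] are, after rescaling $\Lambda$,
$$\hat\beta(\Lambda)=(X^\top X+\Lambda)^{-1}X^\top Y,\qquad \hat\beta^\Lambda=(X^\top X+Q\Lambda Q^\top)^{-1}X^\top Y.$$
We allow $\lambda_j\in[0,\infty]$ by taking limits. Let $P_S$ be the projection onto the span of $\{x_j:j\in S\}$. The ideal risks of $\hat\beta(\Lambda)$ and of subset least squares are
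$$R(\mu)=\inf_\Lambda \mathrm E\|X\hat\beta(\Lambda)-\mu\|^2,\qquad R_0(\mu)=\min_S\{\|\mu-P_S\mu\|^2+|S|\}.$$
Following [3, 4], we measure the price of tuning by the minimax risk inflation
$$\mathrm{RI}(X)=\inf_{\hat\mu}\ \sup_{\mu\in\mathrm{col}(X)}\frac{\mathrm E\|\hat\mu-\mu\|^2}{1+R(\mu)},$$
where the infimum is over all estimators. The analogous quantity for $\hat\beta^\Lambda$ is at most $4\log p+2$ for every $X$, by soft thresholding on the principal axes [3, Theorem 1].

### 2.1 *Designs of full column rank*

Let $\kappa(X)$ be the ratio of the largest to the smallest singular value of $X$. Rescaling the columns does not change $R$, $R_0$ or $\mathrm{RI}$, so the upper bounds below may be used with the most favourable scaling. The compound symmetry matrix is $\Sigma_\rho=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$ with $0\le\rho<1$. If $X^\top X=\Sigma_\rho$, then $\kappa(X)^2=1+p\rho/(1-\rho)$, which takes every value in $[1,\infty)$.

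**Theorem 1** If $\kappa(X)\le\kappa$, then for all $\mu\in\mathrm{col}(X)$,
$$R(\mu)\le R_0(\mu)\le(1+\kappa)R(\mu).$$
For each $\kappa\ge1$, no constant smaller than $1+\kappa$ is valid in all dimensions.

The case $\kappa=1$ is the classical factor 2 between ideal shrinkage and ideal selection [3]. Together with [4], Theorem 1 gives $\mathrm{RI}(X)\le C\kappa\log p$. Our main result replaces this product by a sum and shows that the sum is optimal.

**Theorem 2** Let $X$ have full column rank and let $\kappa=\kappa(X)$.

(i) There is a diagonal matrix $\hat\Lambda$, depending only on $X$ and $Y$, such that for all $\beta$,
$$\mathrm E\|X\hat\beta(\hat\Lambda)-\mu\|^2\le C\min\{p,\kappa+\log p\}\,\{1+R(\mu)\}.$$

(ii) If $X^\top X=\Sigma_\rho$, then $\mathrm{RI}(X)\ge c\min\{p,\kappa+\log p\}$.

Thus a logarithmic price is available for all designs of condition number $\kappa$ exactly when $\kappa=O(\log p)$. When $\kappa\ge p$, no estimator improves on the worst-case order achieved by least squares.

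**Remark 1** The lower bound has a simple explanation. The ideal penalties can record the relative sizes of the coefficients, and a strong common factor then determines their overall scale with little noise. The oracle thereby uses information that the data do not contain. The rule in (i) searches an exponentially large list of penalties, and we do not claim that it is computationally efficient.

### 2.2 *Arbitrary designs*

Now let $X$ have any rank, so that $p>n$ is allowed. Define the gap between the two oracles by
$$G(X)=\sup_{\mu\in\mathrm{col}(X)}\frac{1+R_0(\mu)}{1+R(\mu)}.$$

**Theorem 3** For every design,
$$c\,G(X)(\log p)^{-3/2}\le \mathrm{RI}(X)\le C\,G(X)\log p.$$
The upper bound is attained by subset selection with a penalty of order $\log p$ per variable.

Consequently, on every design, subset selection imitates the ridge oracle as well as any estimator can, up to a factor $C(\log p)^{5/2}$. A large advantage of the ridge oracle over the subset oracle always makes the ridge oracle unattainable by nearly the same factor.

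## 3. Compound symmetry designs

The main simulations in [2] draw the rows of $X$ from $N(0,\Sigma_{1/2})$, with $p$ a moderate multiple of $n$. For such designs the price can be found analytically.

**Theorem 4** Let the rows of $X$ be independent $N(0,\Sigma_\rho)$ vectors. Suppose that $p\le\zeta n$, and put $m=\min\{n,p\}$. With probability at least $1-Ce^{-cn}$,
$$\mathrm{RI}(X)\asymp\min\left\{m,\ \log p+\sqrt{\frac{m\rho}{1-\rho}}\right\}.$$
All constants depend only on $\zeta$.

For $n\le p\le\zeta n$, the price therefore has order $\log p$ when $\rho=0$ and order $\sqrt n$ when $\rho=1/2$.

The criterion used in [2] is $\mathrm{MSE}(\tilde\beta)=\mathrm E\|\tilde\beta-\beta\|^2$. Under it, the two bases differ even more.

**Theorem 5** Let $X^\top X=\Sigma_\rho$, $\kappa=\kappa(X)$ and $d=1-\rho$. There is a finite set $\mathcal B\subset\mathbb R^p$ such that
$$\max_{\beta\in\mathcal B}\inf_\Lambda\mathrm{MSE}(\hat\beta(\Lambda))\le\frac{1+2p/\kappa^2}{d},\qquad \inf_{\tilde\beta}\max_{\beta\in\mathcal B}\mathrm{MSE}(\tilde\beta)\ge\frac{cp}{d}.$$

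For $\rho=1/2$, the ideal mean squared error on $\mathcal B$ is at most 6 in every dimension. Yet every estimator has maximum risk of order at least $p$ there, which is the order for least squares. In contrast, applying the soft thresholding bound of [3] on each principal axis gives mean squared error at most $(4\log p+2)\{d^{-1}+\inf_\Lambda\mathrm{MSE}(\hat\beta^\Lambda)\}$ for every $\beta$.

## References

[1] Hoerl AE, Kennard RW. Ridge regression: Biased estimation for nonorthogonal problems. *Technometrics*. 1970; 12: 55-67.

[2] Fang J, Nie C. Generalized ridge estimators in high-dimensional generalized linear models. *Contemporary Mathematics*. 2025. doi:10.37256/cm.6420257162.

[3] Donoho DL, Johnstone IM. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*. 1994; 81: 425-455.

[4] Foster DP, George EI. The risk inflation criterion for multiple regression. *The Annals of Statistics*. 1994; 22: 1947-1975.

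[5] Kneip A. Ordered linear smoothers. *The Annals of Statistics*. 1994; 22: 835-866.

[6] Bellec PC, Yang D. The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. arXiv:1905.12517.

[7] Bellec PC. Optimal bounds for aggregation of affine estimators. *The Annals of Statistics*. 2018; 46: 30-59.

[8] Feng J, Simon N. An analysis of the cost of hyper-parameter selection via split-sample validation, with applications to penalized regression. arXiv:1903.12297.

[9] Wu D, Xu J. On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. arXiv:2006.05800.

[10] Dhillon PS, Foster DP, Kakade SM, Ungar LH. A risk comparison of ordinary least squares vs ridge regression. arXiv:1105.0875.

[11] Červinka M. Cardinality-constrained bilevel hyperparameter learning with feature-wise penalties: Optimal value and local minimizers. arXiv:2612.50552.

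[12] Dereziński M, Khanna R, Mahoney MW. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. *Advances in Neural Information Processing Systems*. 2020; 33.

[13] Birgé L, Massart P. Gaussian model selection. *Journal of the European Mathematical Society*. 2001; 3: 203-268.

[14] Kleitman DJ, Winston KJ. On the number of graphs without 4-cycles. *Discrete Mathematics*. 1982; 41: 167-172.

[15] Nemirovsky AS, Yudin DB. *Problem Complexity and Method Efficiency in Optimization*. Wiley; 1983.

[16] Tsybakov AB. *Introduction to Nonparametric Estimation*. Springer; 2009.

[17] Lewis DR. Finite dimensional subspaces of $L_p$. *Studia Mathematica*. 1978; 63: 207-212.

[18] Juditsky A, Nemirovski A. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *The Annals of Statistics*. 2018; 46: 1603-1629.

[19] Davidson KR, Szarek SJ. Local operator theory, random matrices and Banach spaces. In: *Handbook of the Geometry of Banach Spaces*, Vol. 1. North-Holland; 2001. p.317-366.

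## Appendix

We work with the weights $w_j=1/\lambda_j$. Products and powers of weight vectors are taken coordinatewise, and $\|\cdot\|$ is the operator norm for matrices. Put
$$D_w=\mathrm{diag}(w),\quad K_w=XD_wX^\top,\quad H_w=K_w(I+K_w)^{-1},\quad V(w)=\mathrm{tr}H_w^2.$$
Then $X\hat\beta(\Lambda)=H_wY$. Weights are finite unless stated otherwise, and $H_w$ is defined by a limit for infinite weights. The bias-variance decomposition and the identity $(I-H_w)K_w=H_w$ give
$$R(\mu)=\inf\{\|v\|^2+V(w):\mu=v+K_wv\},\qquad R(K_wv)\le\|v\|^2+V(w).\tag{1}$$
If $k_i$ are the eigenvalues of $K_w$, then $V(w)=\sum_ik_i^2/(1+k_i)^2$. Hence $V$ is nondecreasing in each weight, $V(tw)\le t^2V(w)$ for $t\ge1$, and
$$V(w)\le\sum_i\min\{1,k_i^2\}\le4V(w).\tag{2}$$
We also use, for $w\in[0,\infty]^p$,
$$B(w,y):=y^\top(I-H_w)y+\mathrm{tr}H_w=\min_\theta\Big\{\|y-X\theta\|^2+\sum_j\theta_j^2/w_j\Big\}+\mathrm{tr}H_w,\tag{3}$$
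with the convention $0/0=0$. A vector is called *$m$-sparse* if it lies in the span of at most $m$ columns of $X$.

### A.1 *Comparison of the oracles*

The first lemma is a known identity for determinantal sampling [12].

**Lemma 1** Let $a_1,\dots,a_p$ be vectors and $M=\sum_ja_ja_j^\top$. There is a random set $S$, indexing linearly independent vectors, such that the projection $\Pi_S$ onto their span satisfies $\mathrm E\Pi_S=M(I+M)^{-1}$. In particular $\mathrm E|S|=\mathrm{tr}\,M(I+M)^{-1}$, and $R_0(y)\le B(w,y)$ for all $w$.

**Proof** Let $A=(a_1,\dots,a_p)$. We have $\sum_S\det(A_S^\top A_S)=\det(I+M)$. Draw $S$ with probability proportional to $\det(A_S^\top A_S)$. Applying the same identity with an extra column $y$ gives
$$\sum_S\det(A_S^\top A_S)\|y-\Pi_Sy\|^2=\det(I+M+yy^\top)-\det(I+M).$$
The right side equals $\det(I+M)\,y^\top(I+M)^{-1}y$. This identifies $\mathrm E\Pi_S$, and taking traces gives $\mathrm E|S|$. For the last claim, take $a_j=\sqrt{w_j}\,x_j$. □

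**Lemma 2** Suppose that $I\preceq X^\top X\preceq\kappa^2I$. Then:

(a) $\sum_j\min\{1,w_j^2\}\le4V(w)$, and the nonzero eigenvalues of $K_w$ lie between the smallest nonzero weight and $\kappa^2\max_jw_j$;

(b) $K_{w^2}\preceq K_w^2\preceq\kappa^2K_{w^2}$;

(c) $\mathrm{tr}H_{\tau w^2}\le(1+\tau)V(w)$ for all $\tau>0$.

**Proof** The matrix $K_w$ has the same nonzero eigenvalues as $D_w^{1/2}X^\top XD_w^{1/2}$, which lies between $D_w$ and $\kappa^2D_w$. With (2), this gives (a). Part (b) follows from $K_w^2=XD_w(X^\top X)D_wX^\top$. Part (c) follows from (b) and the inequality
$$\frac{\tau k^2}{1+\tau k^2}\le(1+\tau)\frac{k^2}{(1+k)^2},$$
which reduces to $(1-\tau k)^2\ge0$. □

**Proof of Theorem 1** Each $P_S$ is a limit of matrices $H_w$, so $R\le R_0$. Scale $X$ as in Lemma 2 and write $\mu=v+K_wv$. Taking $\theta_j=w_jx_j^\top v$ in (3) yields
$$R_0(\mu)\le B(\kappa w^2,\mu)\le\|v\|^2+\kappa^{-1}\|X^\top v\|^2+(1+\kappa)V(w)\le(1+\kappa)\{\|v\|^2+V(w)\}.$$
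The upper bound now follows from (1).

For sharpness, let $X_\kappa=I_p+(\kappa-1)\mathbf 1\mathbf 1^\top/p$ and $\mu=\mathbf 1$. The choice $w_j=1/\kappa$ gives $R(\mu)\le1+2p/(1+\kappa)^2$. If $|S|=\phi p$, symmetry shows that $P_S\mu$ is a multiple of $X_\kappa\mathbf 1_S=(\mathbf 1_S-\phi\mathbf 1)+\kappa\phi\mathbf 1$. Therefore
$$\frac{\|\mu-P_S\mu\|^2+|S|}{p}=\frac{1-\phi}{1+(\kappa^2-1)\phi}+\phi.$$
This is convex in $\phi$, and its minimum value $2/(1+\kappa)$ is attained at $\phi=1/(1+\kappa)$. Hence $R_0(\mu)/R(\mu)\to1+\kappa$ as $p\to\infty$. □

### A.2 *The upper bound in Theorem 2*

We use a penalized selection rule of the standard type [13].

**Lemma 3** Let $0\preceq H_i\preceq I$ be countably many symmetric matrices, and let $\sum_ie^{-\ell_i}\le1$. If $\hat\imath$ minimizes $\|Y-H_iY\|^2+4\,\mathrm{tr}H_i+12\ell_i$, then
$$\mathrm E\|H_{\hat\imath}Y-\mu\|^2\le24\inf_i\{\mu^\top(I-H_i)\mu+\mathrm{tr}H_i+\ell_i\}.$$

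**Proof** A minimizer exists because only finitely many $\ell_i$ lie below any bound. Put $b_i=(H_i-I)\mu$, $\Delta_i=b_i+H_i\varepsilon$ and $\pi_i=4\,\mathrm{tr}H_i+12\ell_i$. For each $i$, the definition of $\hat\imath$ gives
$$\tfrac12\|\Delta_{\hat\imath}\|^2\le\|\Delta_i\|^2-2\varepsilon^\top\Delta_i+\pi_i+\sup_l\{2\varepsilon^\top\Delta_l-\tfrac12\|\Delta_l\|^2-\pi_l\}.$$
The expression in braces is at most $(U_l-4\ell_l)+(U_l'-8\ell_l)$, where
$$U_l=\varepsilon^\top(2I-H_l)b_l-\tfrac12\|b_l\|^2,\qquad U_l'=2\varepsilon^\top H_l\varepsilon-4\,\mathrm{tr}H_l.$$
Gaussian integration gives $\mathrm Ee^{U_l/4}\le1$ and $\mathrm Ee^{U_l'/8}\le1$. By Jensen's inequality,
$$\mathrm E\sup_l(U_l-4\ell_l)\le4\log\sum_le^{-\ell_l}\le0,$$
and likewise $\mathrm E\sup_l(U_l'-8\ell_l)\le0$. Thus $\frac12\mathrm E\|\Delta_{\hat\imath}\|^2\le\|b_i\|^2+3\,\mathrm{tr}H_i+12\ell_i$. Finally, $\|b_i\|^2\le\mu^\top(I-H_i)\mu$. □

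For the rest of this subsection, scale $X$ as in Lemma 2 and enlarge $\kappa$ if necessary so that $\kappa\ge2$. Fix an integer $r\ge1$, and call $w$ *admissible* if $V(w)\le r$. Setting some weights to zero preserves admissibility.

Say that $T\subset\mathbb R^n$ has *cost at most $D$* if there is a family $\mathcal F\subset[0,\infty]^p$ such that
$$\log|\mathcal F|\le D,\qquad \min_{\omega\in\mathcal F}B(\omega,y)\le D\quad\text{for all }y\in T.$$
Three rules will be used repeatedly.

* If $T$ and $T'$ have costs at most $D$ and $D'$, then $T+T'$ has cost at most $2(D+D')$. To see this, add the weights, and use (3), the Cauchy–Schwarz inequality and $\mathrm{tr}H_{\omega+\omega'}\le\mathrm{tr}H_\omega+\mathrm{tr}H_{\omega'}$.
* A union of $N$ sets of cost at most $D$ has cost at most $D+\log N$.
* The vectors within squared distance $\delta$ of an $m$-sparse vector have cost at most $\delta+m\log(p+1)$. Here one uses weights in $\{0,\infty\}$.

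Call a set *cheap* if its cost is at most $C(\kappa+\log p)r$.

We also need a volume bound. Let $m\ge1$ be an integer and $A\ge\eta>0$. The $m$-sparse vectors of norm at most $A$ that use only columns from a set $J$ have an $\eta$-net whose log-cardinality is at most
$$m\log\{3e(1+|J|/m)A/\eta\}.\tag{4}$$

**Lemma 4** The following sets are cheap.

(a) The set of vectors $\sum_jw_je_jx_j$, where $w$ is admissible and the numbers $e_j$ satisfy $\sum_jw_je_j^2\le Cr$.

(b) For each fixed $u$ with $\|u\|^2\le Cr$, the set $\{K_wu:w\text{ admissible}\}$.

**Proof** (a) Such a vector has the form $y=XD_w^{1/2}b$ with $\|b\|^2\le Cr$. By Lemma 2(b),
$$y^\top(I+K_{w^2})^{-1}y\le y^\top(I+K_w^2/\kappa^2)^{-1}y\le\|b\|^2\sup_{k\ge0}\frac{k}{1+k^2/\kappa^2}\le C\kappa r.$$
Also $\mathrm{tr}H_{w^2}\le2r$ by Lemma 2(c). Apply Lemma 1 with $a_j=w_jx_j$. Markov's inequality provides a set $S$ with $|S|\le6r$ and $\|y-P_Sy\|^2\le C\kappa r$.

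(b) Use the same random set and put $\nu_j=\|x_j-P_Sx_j\|$. Then
$$\mathrm E\Big\{|S|+\sum_jw_j^2\nu_j^2\Big\}=2\,\mathrm{tr}H_{w^2}\le4r.$$
Fix a set $S$ for which the quantity in braces is at most $4r$. Define $\omega_j=\infty$ on $S$ and $\omega_j=(x_j^\top u)^2/(\kappa\nu_j^2)$ off $S$, where $\nu_j>0$ because $X$ has full rank. Projecting out the unpenalized columns gives $\mathrm{tr}H_\omega\le|S|+\sum_{j\notin S}\omega_j\nu_j^2$. Taking $\theta_j=w_jx_j^\top u$ in (3), we obtain
$$B(\omega,K_wu)\le\kappa\sum_jw_j^2\nu_j^2+|S|+\kappa^{-1}\|X^\top u\|^2\le C\kappa r.$$
For fixed $u$, the vector $\omega$ depends only on $S$, which has at most $(p+1)^{4r}$ possible values. □

**Lemma 5** Let $w$ be admissible, with all nonzero entries at least $\tau>0$. Let $\|v\|^2\le r$, $\gamma\ge1$ and $0<\delta\le1$. There is a vector $u$, in the span of at most $Cr\{1+\delta/(\tau\gamma)\}$ columns from the support of $w$, such that
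$$(v-u)^\top N(v-u)\le9r,\qquad N=K_w^2/\gamma^2+K_w/\gamma+\delta I.$$

**Proof** Apply Lemma 1 to $a_j=(w_j/\gamma)^{1/2}N^{1/2}x_j$, so that $M=NK_w/\gamma$. For an eigenvalue $k$ of $K_w$, put $t=k/\gamma$ and $q=t^2+t+\delta$. By Lemma 2(a), either $k=0$ or $k\ge\tau$. Therefore
$$\frac q{1+tq}\le3,\qquad \frac{tq}{1+tq}\le\Big(2+\frac\delta{\tau\gamma}\Big)\min\{1,k^2\}.$$
The first bound gives $\mathrm E\|(I-\Pi_S)N^{1/2}v\|^2\le3r$. The second, with (2), gives $\mathrm E|S|\le4r\{2+\delta/(\tau\gamma)\}$. By Markov's inequality, some $S$ satisfies both bounds multiplied by 3. Define $u$ by $N^{1/2}u=\Pi_SN^{1/2}v$. □

The next lemma is the main step. In view of Lemma 4(b), the aim is to replace $v$ by a member of a short list. We first confine the weights to a small set of columns, in the spirit of the container method [14]. We then label $v$ using medians of means [15].

**Lemma 6** The set $\{K_wv:V(w)\le r,\ \|v\|^2\le r\}$ is cheap.

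**Proof** Since $K_wv$ is linear in $w$, we may split the coordinates of $w$ into a bounded number of groups and treat each group separately.

*Step 1: extreme weights.* By Lemma 2(a), at most $4r$ weights exceed 1, and these contribute a $4r$-sparse vector. The weights below $\kappa^{-2}$ form a matrix of norm at most 1, so they contribute a vector of squared norm at most $r$. We may therefore assume that all nonzero weights lie in $[\kappa^{-2},1]$. Then $\|K_w\|\le\kappa^2$ and $\sum_jw_j\le4\kappa^2r$.

*Step 2: reduction to few columns.* Lemma 5 with $\gamma=1$ and $\delta=\tau=\kappa^{-2}$ gives a $Cr$-sparse vector $u$ with
$$\|u\|\le C\kappa\sqrt r,\qquad \sum_jw_j\{x_j^\top(v-u)\}^2\le Cr.$$
These bounds persist when $u$ is rounded to a fixed net of precision $\sqrt r/\kappa$. By (4), the net has log-cardinality at most $Cr(\log p+\log\kappa)$.

Let $J=\{j:|x_j^\top u|>1/\kappa\}$. Then $|J|\le\kappa^2\|X^\top u\|^2\le C\kappa^6r$, and
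$$\sum_{j\notin J}w_j(x_j^\top v)^2\le Cr+2\kappa^{-2}\sum_jw_j\le Cr.$$
Lemma 4(a) handles the coordinates outside $J$. The set $J$ is determined by the net point $u$. By the union rule, it remains to treat weights supported in one fixed set $J$ with $|J|\le C\kappa^6r$.

*Step 3: weights at least $\kappa^{-7/5}$.* Apply Lemma 5 to this group of weights, with $\gamma=\sqrt\kappa$, $\delta=1$ and $\tau=\kappa^{-7/5}$. It gives a new vector $u$, using at most $C\kappa^{9/10}r$ columns of $J$, such that
$$\|u\|^2\le Cr,\qquad\|K_w(v-u)\|^2\le C\kappa r.$$
Rounding $u$ to precision $\sqrt r/\kappa^2$ preserves these bounds. By (4), the net has log-cardinality at most $C\kappa^{9/10}r\log\kappa\le C\kappa r$. Lemma 4(b) and the three rules show that these contributions form a cheap set.

*Step 4: weights below $\kappa^{-7/5}$.* Let $\mathcal W$ be the set of admissible weight vectors supported in $J$ and bounded by $\kappa^{-7/5}$. For $w\in\mathcal W$, Lemma 2(a) and (2) give
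$$\|K_w\|\le\kappa^{3/5},\qquad\|K_w\|_F^2\le4\kappa^{6/5}r,\qquad\mathrm{tr}K_w\le C\kappa^7r.\tag{5}$$
Remove from $v$ its component in the eigenspaces of $K_w$ with eigenvalue at most 1. This changes $K_wv$ by a vector of squared norm at most $r$. Afterwards
$$v=\sum_jb_j\sqrt{w_j}\,x_j,\qquad b=D_w^{1/2}X^\top K_w^+v,\qquad\|b\|^2\le\|v\|^2\le r,$$
where $K_w^+$ is the pseudoinverse. We attach a label to each such pair $(w,v)$.

Let $\xi$ equal $\|b\|^2\sqrt{w_j}\,x_j/b_j$ with probability $b_j^2/\|b\|^2$, and let $\xi=0$ if $b=0$. Then $\mathrm E\xi=v$ and $\mathrm E\xi\xi^\top\preceq rK_w$. Let $t$ be the least positive odd integer with $2^{-t}|J|\le r/3$, so that $t\le C\log\kappa$. Let $y_1,\dots,y_t$ be independent averages of $m=\lceil\kappa^{4/5}r\rceil$ independent copies of $\xi$.

The variable $x_j^\top y_i$ has mean $x_j^\top v$ and variance at most $\sigma_j^2:=\kappa^{-4/5}x_j^\top K_wx_j$. By Chebyshev's inequality and independence,
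$$P\big(|\mathrm{median}_i(x_j^\top y_i)-x_j^\top v|>4\sigma_j\big)\le2^t16^{-t/2}=2^{-t}.$$
Also $\mathrm E\sum_i\|y_i\|^2\le C\kappa^8r$ by (5). By Markov's inequality, there is a realization with two properties: all $\|y_i\|\le C\kappa^4\sqrt r$, and the median is within $4\sigma_j$ of $x_j^\top v$ for every $j\in J$ outside a set $L$ with $|L|\le r$.

Round each $y_i$ to a fixed net of precision $\sqrt{r/t}/\kappa$. The label $a\in\mathbb R^J$ is the vector of medians after rounding. By (4), the logarithm of the number of labels is at most
$$Ctm\log\kappa\le C\kappa^{4/5}r(\log\kappa)^2\le C\kappa r.$$
A median changes by at most the largest change in its arguments. Rounding therefore changes the vector of medians by at most $r$ in squared norm. Using (5), we conclude that for **every** $\bar w\in\mathcal W$,
$$\sum_{j\in J\setminus L}\bar w_j(a_j-x_j^\top v)^2\le32\kappa^{-4/5}\mathrm{tr}(K_{\bar w}K_w)+2r\le C\kappa^{2/5}r.\tag{6}$$

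For each label $a$ that occurs, fix one pair $(w^a,v^a)$ with that label, and let $L^a$ be its exceptional set. Let $(w,v)$ be any pair with label $a$. Applying (6) to both pairs, each time with $\bar w=w$, gives
$$\sum_{j\notin L\cup L^a}w_j\{x_j^\top(v-v^a)\}^2\le C\kappa^{2/5}r.$$
Since $\|XD_w^{1/2}\|^2\le\kappa^{3/5}$, it follows that
$$\Big\|\sum_{j\notin L\cup L^a}w_jx_jx_j^\top(v-v^a)\Big\|^2\le C\kappa r.$$
Thus $K_wv$ is the sum of $K_wv^a$, a $2r$-sparse vector, and a vector of squared norm at most $C\kappa r$. Lemma 4(b) and a union over the labels finish the proof. □

**Proof of Theorem 2(i)** If $p\le\kappa+\log p$, take $\hat\Lambda=0$, which has risk $p$. Otherwise, for each integer $r\ge1$, Lemma 6 shows that
$$T_r=\{v+K_wv:V(w)\le r,\ \|v\|^2\le r\}$$
is cheap. Let $\mathcal F_r$ be a family witnessing this. Apply Lemma 3 to the matrices $H_\omega$ indexed by pairs $(r,\omega)$ with $\omega\in\mathcal F_r$, using $\ell_{r,\omega}=r+\log|\mathcal F_r|$. Set $\hat\lambda_j=1/\hat\omega_j$. By (1), $\mu\in T_r$ for $r=\lfloor R(\mu)\rfloor+1$. The risk is therefore at most $C(\kappa+\log p)\{1+R(\mu)\}$. □

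### A.3 *Lower bounds under compound symmetry*

**Lemma 7** (a) Suppose that $x_j=z+z_j$ for $j\le q$, where $q\ge2$ and $(z_1,\dots,z_q)$ has all $q$ singular values in $[1/2,2]$. Suppose also that $x_j^\top u=1$ for $j\le q$. Then $\mathrm{RI}(X)\ge c\min\{q,\sqrt q/\|u\|\}$.

(b) If $1/2\le\|x_i-x_j\|^2\le8$ for all $i\ne j$, then $\mathrm{RI}(X)\ge c\log p$.

**Proof** (a) Let $\Theta$ consist of the vectors $\theta\in\{0,1\}^p$ with $\theta_{2i-1}+\theta_{2i}=1$ for $i\le\lfloor q/2\rfloor$ and all other entries zero. The common vector $z$ cancels in differences, so on $\Theta$,
$$\tfrac12\|\theta-\theta'\|\le\|X(\theta-\theta')\|\le2\|\theta-\theta'\|.$$
Neighbouring vertices of this hypercube have Kullback–Leibler divergence at most 4. Assouad's lemma [16, Chapter 2] gives minimax risk at least $cq$ on $\Theta$, both for estimating $\theta$ and for estimating $X\theta$.

For $\theta\in\Theta$ and $t>0$, put $w=\theta/t$ and $v=tu$. Then $K_wv=X\theta$. The matrix $XD_w^{1/2}$ is a rank-one perturbation of a matrix of norm at most $2/\sqrt t$. Thus all but one of the eigenvalues of $K_w$ are at most $4/t$. By (1) and (2),
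$$R(X\theta)\le\inf_{t>0}\{t^2\|u\|^2+1+16q/t^2\}=1+8\sqrt q\,\|u\|.$$
Hence $\mathrm{RI}(X)\ge cq/(2+8\sqrt q\,\|u\|)$.

(b) Each mean $c_0\sqrt{\log p}\,x_j$ has $R\le R_0\le1$. For a small constant $c_0$, Fano's inequality gives minimax risk at least $c\log p$ on these $p$ means. For bounded $p$, the two-point bound gives the same conclusion [16, Chapter 2]. □

**Proof of Theorem 2(ii)** By sufficiency, an isometry and rescaling, we may take $X=X_\kappa$ from the proof of Theorem 1. Apply Lemma 7 with $q=p$, the standard basis vectors as $z_j$, and $u=\mathbf 1/\kappa$. The two lower bounds $c\min\{p,\kappa\}$ and $c\log p$ imply the claim. □

**Proof of Theorem 5** Take $X=X_\kappa$. Undoing this rescaling divides all mean squared errors by $d$. Let $\mathcal B=\mathbf 1/\kappa+\Theta$, with $\Theta$ from Lemma 7 and $q=p$. The minimax lower bound was proved there and is unchanged by translation.

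For $\beta=\mathbf 1/\kappa+\theta$, choose $w=\theta/\kappa$. Since $X^\top X\mathbf 1=\kappa^2\mathbf 1$, the bias of $\hat\beta(\Lambda)$ is
$$-(I+D_wX^\top X)^{-1}\beta=-\mathbf 1/\kappa,$$
which has squared norm $p/\kappa^2$. Since $X^\top X\succeq I$, the total variance is at most $V(w)$. All but one of the eigenvalues of $K_w$ are at most $1/\kappa$, so $V(w)\le1+p/\kappa^2$. □

### A.4 *Designs of arbitrary rank*

**Proof of Theorem 3** For the upper bound, apply Lemma 3 to the projections $P_S$ with $\ell_S=1+|S|\log p$.

The lower bound combines a regularized form of Lewis's determinant argument [17] with a Gaussian prior that rarely leaves the parameter set, as in [18]. First note that $\mathrm{RI}(X)\ge1/2$. Indeed, on the line spanned by a nonzero column, $R\le1$ and the minimax risk is 1.

Fix a representation $\mu=v+K_wv$. Put $r=\|v\|^2+V(w)$ and $a_j=w_j(x_j^\top v)x_j$, and keep only the indices with $a_j\ne0$. If there are none, then $R_0(\mu)\le r$, and the final inequality of this proof is immediate. Otherwise minimize
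$$\sum_j\omega_j^{-1}+\log\det(I+M),\qquad M=\sum_j\omega_ja_ja_j^\top,$$
over positive $\omega$. The objective diverges when any $\omega_j$ tends to $0$ or $\infty$, so it has an interior minimizer. At that point,
$$\omega_j^2a_j^\top(I+M)^{-1}a_j=1,\qquad s:=\sum_j\omega_j^{-1}=\mathrm{tr}\,M(I+M)^{-1}.\tag{7}$$
Since $\mu=v+\sum_ja_j$, Lemma 1 and (3) give $R_0(\mu)\le r+2s$.

Let $h_1\ge h_2\ge\cdots$ be the eigenvalues of $M(I+M)^{-1}$. At most $p$ of them are nonzero, so some $k$ satisfies $kh_k\ge s/(1+\log p)$. Let $g\sim N(0,I_n)$ and $A=\sqrt{2\log(8p)}$, and define
$$\xi_j=\omega_ja_j^\top(I+M)^{-1/2}g,\qquad \mu'=h_k^{-1}\sum_j(\xi_j+A)a_j.$$
By (7), each $\xi_j$ is standard normal. Hence the event $\Omega=\{\max_j|\xi_j|\le A\}$ has probability at least $3/4$.

Put $t=\sqrt{2A/h_k}\ge1$ and $w_j'=w_j(\xi_j+A)/(th_k)$, with $w_j'=0$ for the discarded indices. On $\Omega$ we have $0\le w'\le tw$ and $\mu'=K_{w'}(tv)$. By (1),
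$$R(\mu')\le t^2r=2Ar/h_k\quad\text{on }\Omega.$$

Now use the law of $\mu'$ as a prior. It is Gaussian with covariance $h_k^{-2}M^2(I+M)^{-1}$, which has $k$ eigenvalues that are at least 1. The posterior covariance therefore has $k$ eigenvalues that are at least $1/2$. A Gaussian law gives the most mass to a ball of given radius when the ball is centred at its mean. Hence, for any estimator $\hat\mu$,
$$P(\|\hat\mu-\mu'\|^2\ge k/6)\ge P(\chi_k^2\ge k/3)\ge1/2.$$
Intersecting with $\Omega$ shows that the risk is at least $k/24$ at some mean with $R\le2Ar/h_k$. Consequently,
$$\mathrm{RI}(X)\ge\frac{k}{24(1+2Ar/h_k)}\ge\frac{s}{48A(1+\log p)(1+r)}.$$
Together with $\mathrm{RI}(X)\ge1/2$, this yields
$$1+R_0(\mu)\le C(\log p)^{3/2}\,\mathrm{RI}(X)\,(1+r).$$
Take the infimum over representations of $\mu$. □

**Proof of Theorem 4** Constants may now depend on $\zeta$, and we may assume that $n$ is large. After rescaling, $x_j=\alpha z_0+z_j$, where $\alpha^2=\rho/(1-\rho)$ and $z_0,\dots,z_p$ are independent $N(0,I_n/n)$ vectors. Put $Z=(z_1,\dots,z_p)$.

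The extreme singular values of a matrix formed from $k$ of these vectors lie within $\sqrt{k/n}+t$ of 1, except with probability $2e^{-nt^2/2}$ [19]. A union bound gives a constant $\eta>0$ such that, with probability at least $1-Ce^{-cn}$, we have $\|Z\|\le C$ and every matrix formed from at most $\eta n$ of $z_0,\dots,z_p$ has singular values in $[1/2,2]$. Fix such a realization.

*Lower bound.* Lemma 7(b) gives $c\log p$. If $\alpha>0$, put $q=\min\{p,\lfloor\eta n\rfloor-1\}\ge cm$. There is a vector $u$ with $z_0^\top u=1/\alpha$, $z_j^\top u=0$ for $1\le j\le q$, and $\|u\|\le2/\alpha$. Lemma 7(a) then gives $c\min\{m,\alpha\sqrt m\}$.

*Upper bound.* Let $r=\lfloor R(\mu)\rfloor+1$ and write $\mu=v+K_wv$ with $\|v\|^2+V(w)\le r$. Let $\Pi$ project onto the orthogonal complement of $z_0$ and of the eigenvectors of $K_w$ with eigenvalue above 1. By (2), $\mathrm{rank}(I-\Pi)\le5r$ and
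$$\sum_jw_j^2\|\Pi z_j\|^4\le\|\Pi K_w\Pi\|_F^2\le4r.$$
Let $S=\{j\ge1:\|\Pi z_j\|^2<1/8\}$. Since $\|z_j\|^2\ge1/4$,
$$|S|\le8\|(I-\Pi)Z\|_F^2\le Cr,\qquad\sum_{j\notin S}w_j^2\le256r.$$
Modulo the span of $z_0$ and $\{z_j:j\in S\}$, the vector $K_wv$ equals
$$\alpha(z_0^\top v)\sum_{j\notin S}w_jz_j+Z\theta,\qquad\theta_j=w_j(z_j^\top v)1_{\{j\notin S\}}.$$
The first term has squared norm at most $C\alpha^2r^2$. For the second, the Cauchy–Schwarz inequality gives $\|\theta\|_1\le Cr$. Following Maurey's argument, average $r$ independent vectors, each equal to $\|\theta\|_1\mathrm{sign}(\theta_j)z_j$ with probability $|\theta_j|/\|\theta\|_1$. The average approximates $Z\theta$ with expected squared error at most $4\|\theta\|_1^2/r\le Cr$.

Hence $\mu$ is within squared distance $C(r+\alpha^2r^2)$ of the span of $Cr$ of the vectors $z_0,\dots,z_p$. Apply Lemma 3 to the projections onto all spans of these vectors, with $\ell=2+k\log(p+1)$ for a span of $k$ vectors, together with the projection onto $\mathrm{col}(X)$, with $\ell=1$. The resulting risk is at most
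$$C\min\{m,\ r\log p+\alpha^2r^2\}\le Cr\min\{m,\ \log p+\alpha\sqrt m\},$$
because $\min\{m,\alpha^2r^2\}\le\alpha r\sqrt m$. Since $r\le1+R(\mu)$, the proof is complete. □
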